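# Optimal Rates for Learning from Ontologies and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Mansour (2013) showed that, under weak dependence, an ontology of NAND and subset edges allows many categories to be learned without labels. We determine the worst-case sample complexity of this problem up to logarithmic factors. For $L$ categories and error $\epsilon$ it grows as $L/\epsilon$, where their analysis gives $L^2/\epsilon^2$.

We then extend their theorem to every ontology that has no label-flipping symmetry, a condition that is also necessary. The rate remains $1/\epsilon$, and the weak-dependence parameter enters at most quadratically, whatever the arity of the constraints.

## 1. Introduction

**Overview** An ontology lists the combinations of labels that an object may carry. A classifier that outputs a forbidden combination has made a mistake, and no label is needed to see this. Balcan, Blum and Mansour (2013), henceforth BBM, turned this observation into a model of learning from unlabeled data.

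Their main result (Theorem 7) concerns graphs of NAND and subset edges. It says that a plausible hypothesis of large error either violates the ontology noticeably or scores below the target on a quantity they call tightness. Combined with their Theorems 11 and 13, it gives a sample size of

$$\tilde O\left(\frac{dL^2}{\lambda^2\alpha\beta\,\epsilon}+\frac{dL^2}{\epsilon^2}\right).\tag{1}$$

Here $d$ is the VC dimension per category and $\lambda$ is the weak-dependence parameter. Every label has probability at least $\alpha$, and every legal labeling of an edge has probability at least $\beta$. Throughout, $\tilde O$ hides logarithms of all parameters, including the confidence.

**Motivation** Supervised learning needs only $\tilde O(dL/\epsilon)$ examples, so one would like to know how much of (1) is the real price of having no labels. Also, many natural rules are not edges: "a female parent is a mother" involves three categories. Applying the BBM argument directly to a rule on $k$ categories costs a factor $\lambda^{-k}$.

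**Our Results** Our first result (Theorem 6) holds under exactly the BBM assumptions and improves (1) to

$$\tilde O\left(\frac{dL}{\lambda\alpha\epsilon}+\frac{d}{\lambda^2\alpha^2}+\frac{d}{\lambda^2\beta}\right).\tag{2}$$

The learner does not need to know $\alpha$, $\beta$ or $\lambda$.

Our second result (Theorems 4 and 7) allows arbitrary Boolean constraints, of maximum arity $k$ and total arity $W$. If some nontrivial flip of the labels preserves all the constraints, learning is impossible in general. For every other ontology,

$$\tilde O\left(\frac{dW}{\lambda\beta\epsilon}+\frac{dk^2}{\lambda^2\beta^2}\right)\tag{3}$$

unlabeled examples suffice. One may always take $W\le kL$, and $W=L$ for a single constraint on all the categories.

Next, we prove lower bounds (Theorem 8) for $\lambda\le1/64$ and $\epsilon\le\alpha/2$. All three terms of (2) are necessary in the worst case. The first term of (3) is also necessary, including its growth with the arity, and the second is necessary up to the factor $k^2$.

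Like BBM's Theorem 7, these results are information-theoretic. For graphs over discrete domains we also give a polynomial-time algorithm that attains the first term of (2).

**Related Work** The closest work is BBM, from which we take the model, the assumptions and the idea of maximizing tightness. We know of no later improvement to (1). Weak dependence goes back to Abney's (2002) analysis of co-training (Blum & Mitchell, 1998). Blum & Mansour (2017) and Diakonikolas et al. (2024) use it to obtain efficient algorithms for two views of a single label.

Learnability from logical constraints has also been studied in neuro-symbolic learning. Wang et al. (2023) assume independently drawn instances and an observed function of their labels. Tao et al. (2024) give a rank criterion that uses the label distribution. He & Li (2025) characterize learnability by the uniqueness of the solution of a constraint satisfaction problem, for hypotheses that are already constant on each true class. In our setting the classes themselves must be found.

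It is well known that symmetries of the constraints obstruct identification (Marconato et al., 2023; Takemura et al., 2026; Zhapa-Camacho & Hoehndorf, 2026). Proposition 5 is an instance of this, and our contribution is the quantitative converse. Our lower bounds hide exceptional points in a random set of small VC dimension, in the spirit of lower bounds for sample-based testing (Blais et al., 2021). They use the standard limited independence of random polynomials.

## 2. The model

**Learning model:** An example $x=(x_1,\dots,x_L)$ is drawn from a distribution $D$ on $X_1\times\dots\times X_L$. The class $C$ has VC dimension at most $d$ on each view $X_i$, where $d\ge1$, and satisfies the usual measurability conditions. The target is $c^*\in C^L$. For $h\in C^L$ we write $Y_i=c_i^*(x_i)$, $H_i=h_i(x_i)$ and $\mathrm{err}(h)=\Pr[H\ne Y]$. The learner sees $m$ independent unlabeled examples. A hat denotes an empirical quantity.

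**Ontology:** An ontology is a list of constraints. A constraint $e$ has a nonempty scope $S_e\subseteq[L]$ and a set of legal labelings $R_e\subseteq\{0,1\}^{S_e}$, and $Y_{S_e}\in R_e$ almost surely. Let $k=\max_e|S_e|$ and $W=\sum_e|S_e|$. Let $v_e(h)=\Pr[H_{S_e}\notin R_e]$, and let $\mathrm{err}_{unl}(h)$ be the probability that $H$ violates some constraint. The ontology is *graph-based* if every constraint is a NAND or subset edge.

A *flip symmetry* is a vector $s\in\{0,1\}^L$ with $R_e\oplus s_{S_e}=R_e$ for all $e$. The ontology is *rigid* if its only flip symmetry is $0$. Each constraint confines $s$ to a linear subspace over $\mathbb F_2$. Hence a rigid ontology contains a rigid sublist of at most $L$ constraints, for which $W\le kL$.

**Assumptions:** There are $\alpha,\beta,\lambda\in(0,1]$ such that:

- **(A1)** $\alpha\le\Pr[Y_i=1]\le1-\alpha$ for all $i$.
- **(A2)** $\Pr[Y_{S_e}=z]\ge\beta$ for all $e$ and all $z\in R_e$.
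- **(A3)** For every scope $S$, every $i\in S$, every $h\in C^L$ and all $z,w\in\{0,1\}^S$,

$$\Pr[Y_S=z,\,H_S=w]\ \ge\ \lambda\,\Pr[H_i=w_i\mid Y_i=z_i]\,\Pr[Y_S=z,\,H_{S\setminus i}=w_{S\setminus i}].$$

For graph-based ontologies these are conditions (1), (3) and (4) of BBM, with $\beta=\alpha_2$. Rigidity is then their condition (2), that no vertex is isolated. When every category lies in a scope, (A1) and (A2) imply that each label has probability at least $\beta$, so we assume $\alpha\ge\beta$.

### 2.1. Intuition and high-level idea

On a NAND edge, a consistent hypothesis is a rectangle $\{h_i=1\}\times\{h_j=1\}$ containing no example. We look for the one of largest area. Once the sample is large enough to force it to overlap the true rectangle, each false positive in one view collides with true positives in the other. This takes only one application of (A3).

For larger constraints, we ask that the hypothesis itself look weakly dependent, which can be tested without labels. Consider predictions for the other categories that force the prediction for category $i$. If $h_i$ split a true class into two substantial parts, the test would make one part appear together with these predictions. By (A3) the other part would appear too, and this is a violation. The argument never changes the other predictions, so it costs $\lambda^2$ for every arity.

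## 3. Optimization-based learning

### 3.1. Graph-based ontologies

Fix an edge $(i,j)$. For a subset edge, complement the labels and predictions on the superset side. The forbidden pair is then $(1,1)$, and (A1)–(A3) are unaffected. Write $v$ for the violation probability of this edge, and define

$$\mathrm{area}(h)=\Pr[H_i=1]\,\Pr[H_j=1].$$

Let $p_i=\Pr[Y_i=1]$ and $q=1-p_i-p_j\ge\beta$. Put

$$\kappa=\Big(\frac1{p_ip_j}+\frac1q\Big)^{-1},\qquad \kappa_0=\Big(\frac1{\alpha^2}+\frac1\beta\Big)^{-1},$$

so that $\kappa_0\le\kappa\le p_ip_j$. Finally, let

$$t_i=\frac{\Pr[H_i=1,Y_i=1]}{p_i}\le1,\qquad u_i=\frac{\Pr[H_i=1,Y_i=0]}{p_i},$$

and similarly for $j$. The ratio $\rho=\mathrm{area}(h)/\mathrm{area}(c^*)$ equals $(t_i+u_i)(t_j+u_j)$.

**Lemma 1** *We have $v\ge\lambda p_ip_j(u_it_j+u_jt_i)+\lambda^2\kappa\,u_iu_j$. Consequently, if $\rho\ge\rho_0>0$ and $v\le\rho_0\lambda^2\kappa/2$, then*

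$$u_i+u_j\le\frac{2v}{\rho_0\lambda p_ip_j}.$$

**Proof:** Let $K_i=\Pr[H_i=1\mid Y_i=0]=u_ip_i/(1-p_i)$. Split the event $H_i=H_j=1$ according to $(Y_i,Y_j)$. By (A3), the labeling $(0,1)$ contributes at least $\lambda K_it_jp_j\ge\lambda p_ip_ju_it_j$. The labeling $(1,0)$ is symmetric. Applying (A3) twice, the labeling $(0,0)$ contributes at least $\lambda^2K_iK_jq$. This equals $\lambda^2\kappa u_iu_j$, because $(1-p_i)(1-p_j)=q+p_ip_j$.

For the second claim, $\lambda^2\kappa\le\lambda p_ip_j$ gives $v\ge\lambda^2\kappa(\rho-t_it_j)$. Hence $t_it_j\ge\rho_0/2$, and so $t_i,t_j\ge\rho_0/2$. Substitute this into the first claim. ■

**Theorem 2** *Consider a graph-based ontology with no isolated vertex, and any $h\in C^L$. If $\mathrm{err}(h)\ge\epsilon$, then either*

$$\mathrm{err}_{unl}(h)\ge\min\Big\{\frac{\lambda\alpha\epsilon}{16L},\ \frac{\lambda^2\kappa_0}{4}\Big\},$$

*or $\mathrm{area}(h)<\big(1-\frac{\epsilon}{4L}\big)\,\mathrm{area}(c^*)$ on some edge.*

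**Proof:** Suppose neither holds. Fix a category $i$ and an edge $(i,j)$, and let $\gamma=\epsilon/(4L)$. Lemma 1 with $\rho_0=1/2$ gives $u_i+u_j\le4v/(\lambda p_ip_j)$. By the AM–GM inequality, $t_i+u_i+t_j+u_j\ge2\sqrt\rho\ge2-2\gamma$. Since $t_j\le1$,

$$1-t_i\le u_i+u_j+2\gamma.\tag{4}$$

Therefore

$$\Pr[H_i\ne Y_i]=p_i(1-t_i+u_i)\le\frac{8v}{\lambda\alpha}+2\gamma<\frac\epsilon L.$$

Summing over $i$ gives $\mathrm{err}(h)<\epsilon$, a contradiction. ■

The corresponding threshold in BBM's Theorem 7 is $\lambda^2\alpha\beta\epsilon/(4L)$.

### 3.2. General ontologies

Now let the ontology be rigid. The unit vector $\mathbf 1_i$ is not a flip symmetry, so there are a constraint $e(i)$ with $i\in S_{e(i)}$ and a labeling $w^i\in R_{e(i)}$ such that $w^i\oplus\mathbf 1_i\notin R_{e(i)}$. Fix these choices, and write $S(i)=S_{e(i)}$ and $b_i=w^i_i$. Define

$$\mathrm{tightness}(h)=\sum_i\Pr[H_i\ne b_i].$$

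With suitable choices of $w^i$, this is BBM's tightness on graphs.

Apply (A3) to the target with its $i$th coordinate replaced by an arbitrary $g\in C$. Together with (A2), this gives, for $a\in\{0,1\}$,

$$\Pr[Y_{S(i)}=w^i,\ g(x_i)=a]\ge\lambda\beta\,\Pr[Y_i=b_i,\ g(x_i)=a].\tag{5}$$

We require a relaxed form of (5) from the hypothesis. Call $h$ *$\tau$-plausible*, for $\tau\ge0$, if for all $i$, all $a\in\{0,1\}$ and all $g\in C$:

- **(P1)** $\Pr[H_i=a]\ge\beta/7$.
- **(P2)** $\Pr[H_{S(i)}=w^i,\ g(x_i)=a]\ge\frac{\lambda\beta}{16}\Pr[H_i=b_i,\ g(x_i)=a]-\tau$.

The key lemma says that if such a hypothesis rarely violates the ontology, then each prediction is nearly a function of the true label.

**Lemma 3** *Let $h$ be $\tau$-plausible. For each $i$ there is a map $\varphi_i:\{0,1\}\to\{0,1\}$ with*

$$\Pr[H_i\ne\varphi_i(Y_i)]\le\frac{64\,(v_{e(i)}(h)+\tau)}{\lambda^2\beta}.$$

**Proof:** Write $S,w,b,v$ for $S(i),w^i,b_i,v_{e(i)}(h)$. Let $\pi(y,a)=\Pr[Y_i=y,H_i=a]$, and let $E$ be the event $H_{S\setminus i}=w_{S\setminus i}$. On $E$, predicting $H_i\ne b$ is a violation.

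Fix $y$. Summing (A3) over all $z$ with $z_i=y$ gives

$$v\ \ge\ \Pr[Y_i=y,\,E,\,H_i\ne b]\ \ge\ \lambda\,\frac{\pi(y,1-b)}{\pi(y,0)+\pi(y,1)}\,\Pr[Y_i=y,\,E].$$

Property (P2) holds for every $g\in C$, and in particular for $g=c_i^*$. Hence $\Pr[Y_i=y,E]\ge\frac{\lambda\beta}{16}\pi(y,b)-\tau$. Combining the two bounds,

$$v+\tau\ \ge\ \frac{\lambda^2\beta}{16}\cdot\frac{\pi(y,0)\,\pi(y,1)}{\pi(y,0)+\pi(y,1)}\ \ge\ \frac{\lambda^2\beta}{32}\min_a\pi(y,a).$$

Take $\varphi_i(y)\in\arg\max_a\pi(y,a)$ and sum over $y$. ■

We split the mistakes into overgeneralization and undergeneralization:

$$\mathrm{ov}(h)=\sum_i\Pr[Y_i=b_i,\,H_i\ne b_i],\qquad \mathrm{un}(h)=\sum_i\Pr[Y_i\ne b_i,\,H_i=b_i].$$

Then

$$\mathrm{err}(h)\le\mathrm{ov}(h)+\mathrm{un}(h),\qquad \mathrm{tightness}(c^*)-\mathrm{tightness}(h)=\mathrm{un}(h)-\mathrm{ov}(h).\tag{6}$$

**Theorem 4** *Let the ontology be rigid. Suppose that $h$ is $\tau$-plausible and that $v_e(h)+\tau\le\lambda^2\beta^2/(512k)$ for all $e$. Then $\mathrm{ov}(h)\le\frac{8}{7\lambda\beta}\sum_ev_e(h)$, and*

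$$\mathrm{err}(h)\le\frac{3}{\lambda\beta}\sum_ev_e(h)+\mathrm{tightness}(c^*)-\mathrm{tightness}(h).$$

For a single constraint on all the categories, the sum is simply $\mathrm{err}_{unl}(h)$.

**Proof:** By Lemma 3, $\Pr[H_i\ne\varphi_i(Y_i)]\le\beta/(8k)$ for every $i$. By (P1), $\varphi_i$ is not constant, so $\varphi_i(y)=y\oplus s_i$ for some bit $s_i$.

We first show that $s=0$. For any constraint $e$ and any $z\in R_e$, (A2) and a union bound over the scope give

$$\Pr[Y_{S_e}=z,\ H_{S_e}=z\oplus s_{S_e}]\ge7\beta/8.\tag{7}$$

This exceeds $v_e(h)$, so $z\oplus s_{S_e}\in R_e$. Thus $s$ is a flip symmetry, and $s=0$ by rigidity.

Next, let $V_i$ be the event that $Y_{S(i)}=w^i$ and $H_{S(i)}=w^i\oplus\mathbf 1_i$. By (A3) and (7),

$$\Pr[V_i]\ \ge\ \lambda\Pr[H_i\ne b_i\mid Y_i=b_i]\cdot\frac{7\beta}8\ \ge\ \frac{7\lambda\beta}8\Pr[Y_i=b_i,\,H_i\ne b_i].$$

On $V_i$, the constraint $e(i)$ is violated and $i$ is the only misclassified category in its scope. Hence the events $V_i$ with $e(i)=e$ are disjoint, and their probabilities sum to at most $v_e(h)$. Summing over $e$ bounds $\mathrm{ov}(h)$. The bound on $\mathrm{err}(h)$ follows from (6). ■

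### 3.3. Implications

A nonzero flip that preserves $R_e$ pairs up its elements. So an ontology is rigid whenever every category lies in a constraint with an odd number of legal labelings. This covers clauses of any length, and in particular Horn rules. In contrast, a lone parity constraint on two or more categories is not rigid.

Rigidity cannot be dropped.

**Proposition 5** *Suppose that $s\ne0$ is a flip symmetry, that $C$ is closed under complement, and that $(D,c^*)$ satisfies the ontology and (A1)–(A3). Then so does $(D,c^*\oplus s)$. No learner achieves error below $1/2$ with probability above $1/2$ on both.*

**Proof:** The ontology and the assumptions are invariant under relabeling by $s$. The two instances give the same distribution of samples. Their targets disagree on every example, so the two errors of any hypothesis sum to at least $1$. ■

## 4. Sample Complexity

### 4.1. Upper bounds

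We use the relative deviation bounds of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a family of events with growth function $\Pi$, let $\xi=4(\ln\Pi(2m)+\ln(4/\delta'))/m$. Each of the inequalities

$$\Pr[A]-\widehat\Pr[A]\le\sqrt{\xi\Pr[A]},\qquad\widehat\Pr[A]-\Pr[A]\le\sqrt{\xi\,\widehat\Pr[A]}$$

holds for all $A$ in the family, with probability at least $1-\delta'$.

Let $S$ be the scope of a constraint, or a singleton. Let $\mathcal F_S$ consist of the events that fix some of the bits $g_i(x_i),g_i'(x_i)$ with $i\in S$, where $g,g'$ range over $C^L$. For a constraint, also include the events that $g$ violates it. By Sauer's lemma,

$$\Pi(2m)\le(9^{|S|}+1)(2m+1)^{2d|S|}.$$

There are at most $2W$ such families, since $L\le W$. Take $\delta'=\delta/(4W)$ and set

$$\eta=\frac{4\big(2d\ln(2m+1)+\ln(160W/\delta)\big)}m.$$

Then, with probability at least $1-\delta$, all $S$ and all $A\in\mathcal F_S$ satisfy

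$$\Pr[A]\le2\widehat\Pr[A]+|S|\eta\qquad\text{and}\qquad\widehat\Pr[A]\le2\Pr[A]+|S|\eta.\tag{8}$$

The proofs below assume (8). They compare $h$ with $c^*$ directly on the sample. This avoids estimating area or tightness to accuracy $\epsilon$, which would cost $1/\epsilon^2$.

**Algorithm MaxArea:** For each category $i$, choose an incident edge $(i,j)$. Among the pairs $(h_i,h_j)\in C^2$ that never violate this edge on the sample, take one of largest empirical area. Output its $h_i$ for category $i$.

**Theorem 6** *For a graph-based ontology with no isolated vertex, MaxArea has error at most $\epsilon$ with probability at least $1-\delta$, given a sample of size (2).*

**Proof:** At most $L$ edges are used, so we may take $W\le2L$. Let $\eta'=2\eta$. The sample size (2) ensures that

$$\eta'\le\lambda^2\kappa_0/450\qquad\text{and}\qquad\eta'\le\lambda\alpha\epsilon/(3000L).$$

Fix $i$, its edge and the chosen pair, and use the notation of Section 3.1. By (8), $v\le\eta'$ and $p_i/3\le\hat p_i\le3p_i$, and likewise for $j$. The target is a feasible pair, so

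$$\frac{p_ip_j}9\ \le\ \widehat{\mathrm{area}}(h)\ \le\ (2\Pr[H_i=1]+\eta')(2\Pr[H_j=1]+\eta')\ \le\ 4\,\mathrm{area}(h)+5\eta'.$$

Since $\eta'\le p_ip_j/450$, this gives $\rho\ge1/40$. Put $\psi=\eta'/(\lambda p_ip_j)$. Lemma 1 yields $u_i+u_j\le80\psi$.

By (8), $\hat u_i\le3(2u_ip_i+\eta')/p_i\le6u_i+3\psi$, and likewise for $j$. So $\hat u_i+\hat u_j\le486\psi$. The empirical area ratio is at least $1$, so the empirical version of (4) holds with $\gamma=0$ and gives $1-\hat t_i\le486\psi$. Using (8) once more,

$$\Pr[H_i\ne Y_i]\ \le\ p_iu_i+2\hat p_i(1-\hat t_i)+\eta'\ \le\ 3000\,p_i\psi\ \le\ \frac{3000\,\eta'}{\lambda\alpha}\ \le\ \frac\epsilon L.$$

Sum over $i$. ■

**Algorithm MaxTight:** Given $\lambda$ and $\beta$, output an $h\in C^L$ of largest empirical tightness among those that satisfy:

1. $h$ violates no constraint on the sample.
2. $\widehat\Pr[H_i=a]\ge\beta/3$ for all $i$ and $a$.
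3. $\widehat\Pr[H_{S(i)}=w^i,\,g(x_i)=a]\ge\frac{\lambda\beta}4\widehat\Pr[H_i=b_i,\,g(x_i)=a]-k\eta$ for all $i$, $a$ and $g\in C$.

**Theorem 7** *For any rigid ontology, MaxTight has error at most $\epsilon$ with probability at least $1-\delta$, given a sample of size (3).*

**Proof:** The sample size (3) ensures that

$$\eta\le\lambda^2\beta^2/(1536k^2)\qquad\text{and}\qquad\eta\le\lambda\beta\epsilon/(9W).$$

In particular $k\eta\le\beta/21$. Let $A$ and $B$ denote the events on the left and right of test 3.

The target is feasible. It passes test 1, and it passes test 2 because $(\beta-k\eta)/2\ge\beta/3$. By (5) and (8),

$$\widehat\Pr[A]\ge\frac{\lambda\beta\Pr[B]-k\eta}2\ge\frac{\lambda\beta}4\widehat\Pr[B]-k\eta,$$

so it passes test 3.

Let $h$ be the output. By (8) and the three tests, $v_e(h)\le|S_e|\eta$, and $\Pr[H_i=a]\ge(\beta/3-k\eta)/2\ge\beta/7$, and

$$\Pr[A]\ge\frac{\lambda\beta}8\widehat\Pr[B]-k\eta\ge\frac{\lambda\beta}{16}\Pr[B]-2k\eta.$$

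Thus $h$ is $2k\eta$-plausible, and $v_e(h)+2k\eta\le3k\eta\le\lambda^2\beta^2/(512k)$. Theorem 4 gives $\mathrm{ov}(h)\le8W\eta/(7\lambda\beta)$.

On the sample, $h$ is at least as tight as $c^*$. So the empirical version of (6) gives $\widehat{\mathrm{un}}(h)\le\widehat{\mathrm{ov}}(h)$. Applying (8) to singletons,

$$\mathrm{un}(h)\le2\,\widehat{\mathrm{un}}(h)+L\eta\le2\,\widehat{\mathrm{ov}}(h)+L\eta\le4\,\mathrm{ov}(h)+3L\eta.$$

Hence $\mathrm{err}(h)\le5\,\mathrm{ov}(h)+3L\eta\le9W\eta/(\lambda\beta)\le\epsilon$. ■

### 4.2. Lower bounds

**Theorem 8** *Let $2\le k\le L$, $\lambda\le1/64$, $\beta\le\alpha\le1/(4k)$, $\epsilon\le\alpha/2$ and $d\ge12\lceil\log_2(8k)\rceil$. Suppose that a learner, possibly improper, achieves error at most $\epsilon$ with probability at least $2/3$ from $m$ examples. Suppose it does so for every rigid ontology of arity at most $k$, every class of VC dimension at most $d$, and every instance satisfying (A1)–(A3). Then*

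$$m=\Omega\left(\frac{d(k-1)(L-k+1)}{\lambda\alpha\epsilon}+\frac d{\lambda^2\alpha^2}+\frac d{\lambda^2\beta}\right).$$

*For $k=2$ this holds even if only graph-based ontologies are allowed.*

Taking $k=2$ matches (2). Taking $\alpha=\beta$ and $k\le L/2$ matches the first term of (3) with $W=kL$.

The proof uses pairs of finite instances. Each view has at most three *colors*, and a *type* is a color with or without a star. A *world* is a distribution on $L$-tuples of types, together with a label for each type in each view. A world is *admissible* if it satisfies the ontology, (A1), (A2) and

$$\Pr[\mathrm{type}_i=t\mid Y_i=y,\ T]\ge\lambda\Pr[\mathrm{type}_i=t\mid Y_i=y].\tag{9}$$

Here (9) is required for every scope $S$, every $i\in S$, all $t$ and $y$, and every assignment $T$ of types to $S\setminus i$ with $\Pr[Y_i=y,T]>0$.

The next lemma shows that the stars can be hidden from the learner. Let $d'=\lfloor d/12\rfloor$.

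**Lemma 9** *Suppose that two admissible worlds $\omega\in\{0,1\}$ have the following properties.*

1. *They induce the same distribution on tuples of colors.*
2. *In each world, at most $k$ views can be starred. A given view is starred with probability at most $\nu_1$, and some view is starred with probability at most $\nu$.*
3. *Let $c^\omega$ give each color the label of its unstarred type in world $\omega$. Then $\Delta:=\Pr[c^0\ne c^1]>2(\epsilon+\nu)$.*

*Then learning this ontology in the sense of Theorem 8 requires $m>d'/(6\nu_1)$.*

**Proof:** Suppose that $m\le d'/(6\nu_1)$. Let $\mathbb F$ be a finite field of size $Q$. Below, $o(1)$ refers to $Q\to\infty$.

A point of a view is a color together with a *tag* in $\mathbb F^2$. A concept is specified by a polynomial of degree less than $d'$. It is any Boolean function of the color and of whether the tag lies on the graph of that polynomial. Two distinct graphs share fewer than $d'$ points, so the graphs have VC dimension at most $d'$. By Sauer's lemma, the concepts label $12d'$ points in at most $64\cdot33^{d'}<2^{12d'}$ ways. Hence the class has VC dimension at most $d$.

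Given a world $\omega$ and polynomials $f=(f_1,\dots,f_L)$, define $D_{\omega,f}$ as follows. Draw the types from the world. Then draw the tags independently: tag $i$ is uniform on the graph of $f_i$ if view $i$ is starred, and uniform off that graph otherwise. The target labels each point by its type, and so lies in $C^L$. By (9), the law of $x_i$ given $Y_i$ and $x_{S\setminus i}$ is at least $\lambda$ times its law given $Y_i$. Hence (A3) holds.

Let $U$ be the distribution with the common law of colors and independent uniform tags. Choose $f$ uniformly at random. The probability that some view is starred $d'$ or more times in the sample is at most

$$k\binom m{d'}\nu_1^{d'}\le k\,(3m\nu_1/d')^{d'}\le k\,2^{-d'}\le1/8.$$

Condition on types for which this does not happen. The starred tags in each view have distinct first coordinates with probability $1-o(1)$. In that case their second coordinates are independent and uniform, by interpolation. Replacing the unstarred tags by uniform ones costs $o(1)$ in total variation. So in either world the sample is within $1/8+o(1)$ of $U^m$, and the samples of the two worlds are within $1/4+o(1)$ of each other.

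On the other hand, $D_{\omega,f}$ and $U$ can be coupled so that, with probability at least $1-\nu-o(1)$, the two examples coincide and no view is starred. So error at most $\epsilon$ under $D_{\omega,f}$ implies

$$\Pr_U[h\ne c^\omega]\le\epsilon+\nu+o(1)<\Delta/2.$$

This can hold for only one $\omega$. The learner therefore identifies the world with probability at least $2/3$. That requires total variation at least $1/3$, a contradiction for large $Q$. ■

**Proof of Theorem 8:** It suffices to prove each of the three terms separately.

*The first term.* Take $r=k-1$ *hub* categories and $n=L-r$ *leaf* categories. Each leaf has one constraint, whose scope is that leaf and all the hubs. The constraint says that at most one hub is positive, and that the leaf is negative if no hub is positive. It has $2r+1$ legal labelings, so the ontology is rigid. For $k=2$ it is a subset edge.

Hubs have a negative type $\mathsf N$ and positive types $\mathsf P$ and $\mathsf N^*$. Leaves have a negative type $\mathsf N$, a positive type $\mathsf P$, and a type $\mathsf M$ whose label in world $\omega$ is $\omega$. Set

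$$\mu=4\epsilon/n,\qquad\gamma=8\lambda\alpha\mu,\qquad\sigma=1-\alpha-4\gamma.$$

Then $n\mu\le1/4$, $\gamma\le\alpha\mu/8\le\mu/64$ and $\sigma\ge3/4$. World $\omega$ is the following mixture, in which every hub not mentioned has type $\mathsf N$.

- With probability $\sigma$, a uniformly random hub has type $\mathsf P$. At most one leaf has type $\mathsf M$, each with probability $\mu$. The other leaves are $\mathsf N$ or $\mathsf P$ by fair coins.
- With probability $\alpha$, all leaves have type $\mathsf N$.
- For each $t\in\{\mathsf N,\mathsf M,\mathsf P\}$, with probability $\gamma$, all leaves have type $t$ and a uniformly random hub has type $\mathsf N^*$.
- With probability $\gamma$, all leaves have type $\mathsf M$. In world 1 only, a uniformly random hub also has type $\mathsf N^*$.

The colors have the same law in both worlds. On each scope, the all-negative labeling has probability at least $\alpha$. Every other legal labeling has probability at least $\sigma(1-\mu)/(2r)\ge1/(4k)\ge\alpha$. This gives (A1) and (A2).

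We now check (9), which is trivial for a label that has only one type.

For a positive hub, $\mathsf N^*$ has probability at most $4\gamma/\sigma\le6\gamma$. Fix also the other types in the scope. The mass of $\mathsf N^*$ then lies in $[\gamma/r,\,2\gamma/r]$, the mass of $\mathsf P$ is at least $\sigma\mu/r\ge2\gamma/r$, and their sum is at most $1/r$. So the conditional probability of $\mathsf N^*$ lies in $[\gamma,1/2]$, and (9) holds for both types.

For a leaf, condition on the label $\omega$, which is shared by $\mathsf M$ and one other type. The probability of $\mathsf M$ is at most $(\sigma\mu+2\gamma)/(\sigma/2)\le4\mu$. Given also the types of the hubs, it equals:

- $2\mu/(1+\mu)$, if some hub is $\mathsf P$;
- $(1+\omega)/(2+\omega)$, if some hub is $\mathsf N^*$;
- $\gamma/(\alpha+\gamma)$, if all hubs are $\mathsf N$, a case that arises only for $\omega=0$.

All three values lie in $[4\lambda\mu,\,2/3]$, so (9) holds for both types.

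Finally, $\Delta\ge\sigma n\mu\ge3\epsilon$, and we may take $\nu=4\gamma\le\epsilon/4$ and $\nu_1=4\gamma/r$. Lemma 9 gives $m>d'rn/(768\lambda\alpha\epsilon)$.

*The other two terms.* It suffices to treat a single NAND edge $(1,2)$. For larger $L$, make views $3,\dots,L$ exact copies of view 2, each joined to category 1 by a NAND edge.

Let $(p,q)$ be either $(4\alpha,1)$ or $(1,4\beta)$. Put $\theta=8\lambda\le1/8$ and $\zeta=\theta^2p^2q$. In world 0, both views have a positive type $\mathsf A$ and negative types $\mathsf A^*,\mathsf B,\mathsf N$. The probabilities of the pairs of types are proportional to the following symmetric table.

| | $\mathsf A$ | $\mathsf A^*$ | $\mathsf B$ | $\mathsf N$ |
|---|---|---|---|---|
| $\mathsf A$ | $0$ | $\zeta$ | $p$ | $\theta pq$ |
| $\mathsf A^*$ | $\zeta$ | $\zeta$ | $\zeta$ | $\zeta$ |
| $\mathsf B$ | $p$ | $\zeta$ | $3\zeta$ | $\theta pq+\zeta$ |
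| $\mathsf N$ | $\theta pq$ | $\zeta$ | $\theta pq+\zeta$ | $q$ |

World 1 is obtained by exchanging the colors $\mathsf A$ and $\mathsf B$. Once $\mathsf A^*$ is merged into $\mathsf A$, the table is invariant under this exchange, so the colors have the same law in both worlds. The total weight is $Z=2p+q+4\theta pq+12\zeta\in[1,4]$. Since $p/4\ge\alpha$ and $q/4\ge\beta$, both (A1) and (A2) hold.

For (9), the negative rows $(\mathsf A^*,\mathsf B,\mathsf N)$ have total weight at least $p+q\ge1$. So their probabilities given a negative label are at most $(4\zeta,2p,2q)$. Restricted to these rows, the four columns have sums at most $2p$, $3\zeta$, $2\theta pq$ and $2q$. After normalization, the columns are therefore at least

$$\Big(\tfrac\zeta2,\tfrac12,\tfrac{\theta q}2\Big),\qquad\Big(\tfrac13,\tfrac13,\tfrac13\Big),\qquad\Big(\tfrac{\theta p}2,\tfrac{3\theta p}2,\tfrac12\Big),\qquad\Big(\tfrac\zeta2,\tfrac{\theta p}2,\tfrac12\Big).$$

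Each of these is coordinatewise at least $\frac\theta2(\zeta,p,q)\ge\lambda(4\zeta,2p,2q)$. This proves (9).

Finally, $\Delta\ge2p/Z$ and $\nu=7\zeta/Z\le7p/(64Z)$. Hence $\Delta-2\nu>p/Z\ge\alpha\ge2\epsilon$. Lemma 9 with $\nu_1=4\zeta$ gives $m>d'/(24\zeta)$. The two choices of $(p,q)$ give $\zeta=1024\lambda^2\alpha^2$ and $\zeta=256\lambda^2\beta$. ■

## 5. Discrete domains

Let $X_i=\{1,\dots,N\}$ and let $C$ contain all Boolean functions, so that $d=N$. Let the ontology be graph-based with no isolated vertex. BBM's Theorem 15 gives an efficient algorithm with sample size

$$\tilde O\left(\frac{N^2L^2}{\lambda^2\beta\epsilon^2}+\frac{N^2}{\lambda^2\alpha^2\beta}\right).$$

It looks for pairs of values that never occur together. We use that test only for frequent values, and then pool the positives that it finds.

**Algorithm Pool:** Given $\alpha$, do the following for each category $i$.

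1. Choose an incident edge $(i,j)$, normalized as in Section 3.1. Let $T_i$ and $T_j$ be the sets of values with empirical frequency at least $\alpha/(4N)$.
2. Let $P$ be the set of $b\in T_j$ for which some $a\in T_i$ never occurs with $b$.
3. Set $h_i(a)=1$ exactly when $a$ never occurs with a value in $P$.

**Theorem 10** *Pool runs in polynomial time. It has error at most $\epsilon$ with probability at least $1-\delta$, given a sample of size*

$$\tilde O\left(\frac{NL}{\lambda\alpha\epsilon}+\frac{N^2}{\lambda^2\alpha^2\beta}\right).$$

**Proof:** By (A2) and two applications of (A3), any values $a,b$ that are not both positive satisfy

$$\Pr[x_i=a,x_j=b]\ge\lambda^2\beta\Pr[x_i=a]\Pr[x_j=b].$$

By Chernoff and union bounds, the second term of the sample size therefore ensures the following on all the chosen edges, with probability at least $1-\delta/2$.

- $T_i$ and $T_j$ contain every value of mass at least $\alpha/(2N)$, and no value of mass below $\alpha/(8N)$.
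- Any two values of mass at least $\alpha/(8N)$ that are not both positive occur together.

Some positive value of view $i$ has mass at least $\alpha/N$, and so lies in $T_i$. Hence $P$ is exactly the set of positive values in $T_j$. Its mass is at least $\alpha-N\cdot\alpha/(2N)=\alpha/2$.

Positive values never occur together, so $h_i$ has no false negatives. The pair $(h_i,\mathbf 1_P)$ has no violation on the sample. By (8), applied with confidence $\delta/2$, it has $v\le2\eta$. Lemma 1 gives $v\ge\lambda\Pr[H_i=1,Y_i=0]\cdot\alpha/2$. Thus $\mathrm{err}(h)\le4L\eta/(\lambda\alpha)$, which the first term of the sample size makes at most $\epsilon$. ■

## 6. Open Problems

The term of (3) that does not involve $\epsilon$ is determined only up to a factor $k^2$. Our lower bounds are worst-case over ontologies and assume $\lambda\le1/64$, so the exact rate for a given ontology, or under full independence, remains open. We also do not know whether a polynomial-time algorithm can attain all three terms of (2) on discrete domains.

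## References

Abney, S. Bootstrapping. In *ACL*, 2002.

Balcan, M.-F., Blum, A., and Mansour, Y. Exploiting ontology structures and unlabeled data for learning. In *ICML*, 2013.

Blais, E., Ferreira Pinto Jr., R., and Harms, N. VC dimension and distribution-free sample-based testing. In *STOC*, 2021.

Blum, A. and Mansour, Y. Efficient co-training of linear separators under weak dependence. In *COLT*, 2017.

Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. Fast co-training under weak dependence via stream-based active learning. In *ICML*, 2024.

He, H.-Y. and Li, M. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

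Marconato, E., Teso, S., Vergari, A., and Passerini, A. Not all neuro-symbolic concepts are created equal: analysis and mitigation of reasoning shortcuts. In *NeurIPS*, 2023.

Takemura, A., Inoue, K., and Nishino, M. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377, 2026.

Tao, L., Huang, Y.-X., Dai, W.-Z., and Jiang, Y. Deciphering raw data in neuro-symbolic learning with provable guarantees. In *AAAI*, 2024.

Wang, K., Tsamoura, E., and Roth, D. On learning latent models with multi-instance weak supervision. In *NeurIPS*, 2023.

Zhapa-Camacho, F. and Hoehndorf, R. A homotopy-type-theoretic generalization of neurosymbolic inference. arXiv:2606.17851, 2026.
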